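# How small can an integrated confidence region be? Sharp rates for Gaussian estimators with unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**
Rebennack's data-driven stochastic optimization model intersects the confidence regions of $V$ estimators of a $d$-dimensional parameter. The intersection keeps its level under every dependence among the estimators, and its expected radius enters the optimality bound of the model. We ask how large this radius is, and how small it can be for any region with the same guarantee. For standard Gaussian errors which happen to be independent, we answer both questions up to absolute constants, for all $d$, all $V$ and all levels of at least 0.9. At a fixed level, the square of the optimal radius has order $d/V$ for $V\le\sqrt d$, order $\sqrt{d/\log(eV/\sqrt d)}$ for $\sqrt d\le V\le e^d$, and order $d/\log V$ thereafter. A voting rule attains these rates. For $V\ge d$, the radius of the intersection is larger by a factor of order $\sqrt{\log(ed)}$, even for the best split of the error probability. For general log-concave p-value functions, a suitable random split is, with high probability, within a factor logarithmic in $\min\{d,V\}$ of any given monotone p-value merging rule. This factor is sharp.

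**Keywords** Integrated confidence region · Unknown dependence · Chebyshev center · Adaptive confidence sets · Data-driven stochastic optimization

## 1 Introduction

Confidence regions are a standard tool for optimization when the underlying distribution is known only through data [4]. Rebennack [12] proposed to use several estimators at once. The error probability $\alpha$ is split among $V$ estimators, their confidence regions are intersected, and the intersection is enclosed in a smallest ball around one of its points, $T_o$. A Bayesian problem is then solved on this ball. For a normalized loss, [12, Theorem 1] bounds the excess mean-risk of the solution by $\alpha+\epsilon(\alpha)\lambda(\Theta)l_W$. Here $\epsilon(\alpha)$ is the expected radius of the ball, $\lambda(\Theta)$ is the volume of the parameter set, and $l_W$ is the Lipschitz constant of the a-priori density.

The intersection is attractive because its level requires no knowledge of the joint distribution of the estimators. What it gains is not analyzed in [12]. Each new estimator adds a constraint, but it also enlarges all other regions. Moreover, the method has to allow for the possibility that all estimators are identical. We therefore ask: *how fast does $\epsilon(\alpha)$ decrease with $V$, and can another method with the same guarantee do better?*

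Throughout, $0<\alpha\le 1/10$, the parameter has dimension $d$, and

$$n=\min\{d,V\},\quad a=\log\frac1\alpha,\quad a'=\log\frac n\alpha,\quad L=\log\frac V\alpha,\quad L'=a+\log_+\frac V{\sqrt d},$$

$$\psi(s,t)=\frac{s(d+s)}{\sqrt{t(d+t)}}.$$

Our contributions are the following. The first two concern estimators on $\mathbb R^d$ with standard Gaussian errors.

- Among all regions which are valid under every dependence, the smallest expected radius under independence has order $\sqrt{d/V+\psi(a,L')}$. No joint distribution permits a smaller order than $\sqrt{\psi(a,L)}$ (Theorem 1).
- Under independence, the intersection has expected radius of order $\sqrt{d/V+\psi(a',L)}$, and no unequal split improves this order (Theorem 2). Under every dependence, $T_o$ is with high probability close to the best convex combination of the estimators, provided that $L$ is small compared to $d$ (Proposition 1).
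- For log-concave p-value functions and every monotone merging rule, some random split loses at most a factor of order $a'/a$ in radius, with probability at least $1-\sqrt\alpha$. This order cannot be improved (Theorem 3).

Section 2 contains the definitions and reviews earlier work. Section 3 provides four lemmas. The optimal radius is determined in Sect. 4, the intersection is studied in Sect. 5, and Sect. 6 concludes.

Norms are Euclidean. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which do not depend on $d$, $V$ or $\alpha$.

## 2 Integration under unknown dependence

Let $\Theta\subset\mathbb R^d$. Each estimator $\nu=1,\dots,V$ comes with a p-value function $p_\nu(\theta)\in[0,1]$. It is jointly measurable in $\theta$ and the data, and $P_\theta(p_\nu(\theta)\le u)\le u$ for all $u\ge0$.

**Definition 1** A *split* is a vector $\boldsymbol\alpha\ge0$ with $\sum_\nu\alpha_\nu\le\alpha$. Its *integrated confidence region* is
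$$I(\boldsymbol\alpha)=\{\theta\in\Theta:\ p_\nu(\theta)\ge\alpha_\nu\text{ for all }\nu\}.$$
The *radius* of a set $M$ is $\operatorname{rad}M=\inf_{\tau\in M}\sup_{\theta\in M}\|\tau-\theta\|$, with $\operatorname{rad}\emptyset=0$. □

We have $\frac12\operatorname{diam}M\le\operatorname{rad}M\le\operatorname{diam}M$. The estimator $T_o$ of [12] attains the infimum for $M=I(\boldsymbol\alpha)$.

Let $\Phi_d$ be the standard Gaussian measure on $\mathbb R^d$, and define $q(t)$ by $P(\chi^2_d>q(t))=e^{-t}$. Except in Sect. 5.3, we make the following assumption.

**Assumption 1** We have $\Theta=\mathbb R^d$ and $T_\nu=\theta+Z_\nu$, where each $Z_\nu$ has law $\Phi_d$. The region $\{p_\nu\ge e^{-t}\}$ is the ball $\{\theta:\|T_\nu-\theta\|^2\le q(t)\}$. □

A joint law $\pi$ of $Z=(Z_1,\dots,Z_V)$ with these marginals is a *coupling*. The independent coupling is denoted by $\pi_0$.

**Definition 2** A set $\mathcal C(T)\subset\mathbb R^d$ with Borel graph is a *dependence-free region* if $P_\pi(\theta\notin\mathcal C(\theta+Z))\le\alpha$ for all $\theta$ and all couplings $\pi$. Its size under $\pi$ is the worst-case (outer) expectation
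$$\epsilon_\pi(\mathcal C)=\sup_\theta\mathbb E_\pi\operatorname{rad}\mathcal C(\theta+Z).\qquad\square$$

Every $I(\boldsymbol\alpha)$ is dependence-free. By Markov's inequality, so are the following regions.

**Definition 3** For an integer $1\le k\le V$, let $t_k=\log(V/(k\alpha))$. The *voting region* $\mathcal V_k$ consists of all $\theta$ for which $\|T_\nu-\theta\|^2>q(t_k)$ holds for fewer than $k$ indices $\nu$. □

Thus $\mathcal V_1$ is the integrated region with the equal split. We also use
$$\bar m=\min\{V,\,V^{1/2}d^{1/4}\},\qquad k^*=\lceil\bar m/2\rceil .$$
Since $\bar m/2\le k^*\le\bar m$, we have $L'/2\le t_{k^*}\le2L'$.

### 2.1 Merging and fusion

Voting regions invert the test of Rüger [14]. Gasparin and Ramdas [6] study them for arbitrarily dependent sets. They show that the majority vote has at most twice the average volume of its inputs. This bound does not decrease with $V$, and their rule for independent inputs needs independence for its validity. Vovk, Wang and Wang [16] describe admissible p-value merging rules by transport duality, which we use in Sect. 5.3. Their criterion is domination rather than the size of a region.

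In data fusion, covariance intersection [7, 13] treats unknown correlations by linear combinations. It reports no gain when all covariances are equal. Beck [2] encloses an intersection of balls by averaging their defining inequalities, a device used in Lemma 3 and Proposition 1. Computing the Chebyshev center of such an intersection is NP-hard [17]. We do not address computation.

### 2.2 Adaptive confidence sets

We require coverage on a large model and measure size on a submodel. In regression, this leads to radii of order at least $d^{1/4}$ [1, 10]. For i.i.d. data with an unknown proportion of outliers, Luo and Gao [11] obtain lengths which decay like the inverse square root of the logarithm of the sample size; see [5] for the multivariate case. In our model the marginals are exact and only the coupling is unknown.

Our first lower bound combines the random perturbations used in the regression literature with a truncated likelihood ratio as in [11]. The other lower bounds use perturbations which depend on the errors. To our knowledge, the optimal radius of dependence-free regions has not been determined before.

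## 3 Auxiliary results

Put $S(t)=\sqrt{t(d+t)}$ and $\beta(t)=\sqrt{(d+t)/t}$. We use the following standard facts.

- (F1) $q(t)\le d+2\sqrt{dt}+2t\le d+4S(t)$, and $P(\chi_d^2<d-2\sqrt{dt})\le e^{-t}$ [9, Lemma 1]. In particular, $\mathbb E\max_\nu\|Z_\nu\|^2\lesssim d+L$.
- (F2) A uniform unit vector $\omega$ satisfies $\mathbb Ee^{z\cdot\omega}\le e^{\|z\|^2/(2d)}$. Hence $P(\omega_1\ge x)\le e^{-dx^2/2}$ for $x\ge0$.
- (F3) For $m\le d$, the singular values of a standard Gaussian $d\times m$ matrix lie within $\sqrt m+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$. For all $m$, its expected squared operator norm is $\lesssim d+m$. The unit sphere has an $\eta$-net with at most $(1+2/\eta)^d$ points [15].

### 3.1 Quantiles

**Lemma 1** *We have $q(\log2)\ge d/4$. For $\log2\le u\le t$,*
$$q(t)\asymp d+t,\qquad q(t)-q(u)\asymp\beta(t)(t-u).$$

*Proof* The density of $\|Z_1\|$ is proportional to $e^{-\Psi}$, where $\Psi(y)=y^2/2-(d-1)\log y$. Its mode is $y_0=\sqrt{d-1}$. We have $\Psi''\ge2$ to the left of $y_0$ and $1\le\Psi''\le2$ to the right. Hence $P(\|Z_1\|>y_0)\ge1/2$. This gives the first claim for $d\ge2$. For $d=1$, $q(\log 2)>0.45$.

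The reciprocal hazard rate at $y_0+x$, $x\ge0$, lies between $\int_0^\infty e^{-2xv-v^2}dv$ and $\int_0^\infty e^{-xv-v^2/2}dv$. So the hazard rate is $\asymp1+x$. Write $\sqrt{q(t)}=y_0+x(t)$ for $t\ge\log2$. Integrating the hazard rate gives $1+x(t)\asymp\sqrt t$, and therefore $q(t)\asymp d+t$ and $q'(t)\asymp\beta(t)$. Finally,
$$\beta(t)(t-u)\le\int_u^t\beta(v)\,dv\le2\sqrt{d+t}\,(\sqrt t-\sqrt u)\le2\beta(t)(t-u).\qquad\square$$

### 3.2 Points which cannot be excluded

**Lemma 2** *Let $Z$ have law $\pi$. Let $\delta$ be a random vector and $E$ an event, both possibly dependent on $Z$. Suppose that, on $E$, $\|\delta\|$ is bounded and at least $r$. Suppose also that, for some $K\ge1$,*
$$P(E,\ Z_\nu-\delta\in\cdot\,)\le K\Phi_d\qquad\text{for all }\nu.$$
*Then every dependence-free region satisfies $\epsilon_\pi(\mathcal C)\ge\frac r2\,\big(P(E)-\alpha-1.1K\alpha\big)$.*

*Proof* The measure $\mu=K^{-1}P(E,(Z_\nu-\delta)_\nu\in\cdot\,)$ has mass $m\le1$ and marginals $\mu_\nu\le\Phi_d$. If $m=1$, it is a coupling. Otherwise, adding $(1-m)^{1-V}\bigotimes_\nu(\Phi_d-\mu_\nu)$ turns it into one. Consequently,
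$$P\big(E,\ \theta'\notin\mathcal C(\theta'+Z-\delta)\big)\le K\alpha\qquad\text{for all }\theta'.$$

Let $\|\delta\|\le r'$ on $E$, and let $\theta$ be independent and uniform on $[-M,M]^d$. Fubini's theorem and the substitution $\theta'=\theta+\delta$ give
$$P\big(E,\ \theta+\delta\notin\mathcal C(\theta+Z)\big)\le(1+r'/M)^dK\alpha\le1.1K\alpha$$
for large $M$. Thus, with probability at least $P(E)-\alpha-1.1K\alpha$, the event $E$ occurs and the region contains both $\theta$ and $\theta+\delta$. □

### 3.3 Upper bounds for voting regions

In this subsection the errors are independent. By translation equivariance, let $\theta=0$. Put $\rho_k=\sup\{\|\delta\|:\delta\in\mathcal V_k\}$, with $\sup\emptyset=0$. Then $\operatorname{rad}\mathcal V_k\le2\rho_k$.

**Lemma 3** *Let $m$ be an integer with $\max\{k,2k-2\}\le m\le V$, and put $\ell=\log(m/(k\alpha))$. Then*
$$\mathbb E\rho_k^2\lesssim(d+L)\Big(\frac1m+\frac1d\Big)+\beta(t_k)\,\ell .$$

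*Proof* Write $t=t_k$. Form $m$ disjoint groups of $g=\lfloor V/m\rfloor$ errors, so that $t-\log g\le\ell+\log2$. Let $Y_j$ be the longest error in group $j$, and let $w_j=(q(t)-\|Y_j\|^2)_+$.

We have $\|Y_j\|^2=q(U)$, where $U$ is the maximum of $g$ independent standard exponential variables. By Lemma 1,
$$w_j\lesssim\beta(t)(t-U)_++\big(q(\log2)-\|Y_j\|^2\big)_+ .$$
Since $P(U\le u)\le\exp(-ge^{-u})$, we get $\mathbb E(t-U)_+\le1+(t-\log g)_+\lesssim\ell$. The last term has expectation at most
$$2^{1-g}\,\mathbb E\big(q(\log2)-\chi^2_d\big)_+\lesssim2^{-g}\sqrt d\le2^{-g}\beta(t)\,t\lesssim\beta(t)\ell .$$
Hence $\mathbb Ew_j\lesssim\beta(t)\ell$.

Let $\delta\in\mathcal V_k$. At least $m/2$ indices $j$ satisfy $\|Y_j-\delta\|^2\le q(t)$, and so $\|\delta\|^2\le2Y_j\cdot\delta+w_j$. Let $Y$ be the matrix with columns $Y_j$. Averaging over these indices gives
$$\|\delta\|^2\le2\|\delta\|\,\|Y\|_{\rm op}\sqrt{2/m}+\frac2m\sum_jw_j,\qquad\text{so}\qquad\rho_k^2\le\frac8m\|Y\|_{\rm op}^2+\frac4m\sum_jw_j .$$

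The directions $Y_j/\|Y_j\|$ are i.i.d. uniform and independent of all lengths. Let $\Omega$ be their matrix. Given its column directions $\Omega$, a standard Gaussian matrix has conditional mean $\mathbb E\|Z_1\|\cdot\Omega$. Jensen's inequality and (F3) therefore yield $\mathbb E\|\Omega\|_{\rm op}^2\lesssim1+m/d$. Now use $\|Y\|_{\rm op}\le\|\Omega\|_{\rm op}\max_\nu\|Z_\nu\|$ and (F1). □

**Lemma 4** *There is an absolute constant $A_0$ with the following property. If $L>A_0(d+a)$, then*
$$\mathbb E\rho_1\lesssim\sqrt{\psi(a',L)}\qquad\text{and}\qquad\mathbb E\rho_{k^*}\lesssim\sqrt{\psi(a,L)}.$$

*Proof* Let $(k,s)$ be $(1,a')$ or $(k^*,a)$, and write $t=t_k$. For large $A_0$ we have $n=d$, $k^*\ge\sqrt V/2\ge d^2$ and $L'\ge L/2$. In both cases, therefore,
$$L/4\le t\le L,\qquad\beta(t)\lesssim1,\qquad a\le s\le L/A_0,\qquad k\ge d^2e^{-2s}.$$

Put $h=\min\{s,d\}$ and $\eta=\sqrt{h/(3d)}$. Let $u$ be a unit vector. If $Z_1\cdot u\le-\sqrt h$ and the component of $Z_1$ orthogonal to $u$ has squared length at most $2d$, then $Z_1\cdot u\le-\eta\|Z_1\|$. So the latter event has probability at least $e^{-c_0s}$, for an absolute constant $c_0$.

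Let $B=\max\{10,2c_0+6\}$, take $A_0\ge8B$, and consider $x$ in the non-empty interval $[Bs,t/2]$. The number of indices $\nu$ with
$$\|Z_\nu\|^2>q(t-x)\qquad\text{and}\qquad Z_\nu\cdot u\le-\eta\|Z_\nu\|\tag{1}$$
is binomial. Since length and direction are independent, its mean $\mu$ satisfies
$$\mu\ge k\alpha e^{x-c_0s}\ge\max\{k,d^2\}\,e^{x/2}\ge\max\{2k,\ 8(3d^2+x)\}.$$
By Chernoff's bound, this number is below $k$ with probability at most $e^{-\mu/8}$. Take an $\eta/2$-net of the sphere with at most $e^{3d^2}$ points. With probability at least $1-e^{-x}$, every $u$ in the net has at least $k$ indices satisfying (1).

On this event, let $0\ne\delta\in\mathcal V_k$, and choose $u$ in the net within $\eta/2$ of $\delta/\|\delta\|$. One of its indices satisfies $\|Z_\nu-\delta\|^2\le q(t)$. For this index,
$$\eta\|Z_\nu\|\|\delta\|\le-2Z_\nu\cdot\delta\le q(t)-q(t-x)\lesssim x,$$
and $\|Z_\nu\|^2\ge q(t/2)\gtrsim L$. Hence $\rho_k\lesssim x/(\eta\sqrt L)$ with probability at least $1-e^{-x}$.

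We always have $\rho_k\le\sqrt{q(t)}+\max_\nu\|Z_\nu\|$, so $\mathbb E\rho_k^2\lesssim L$. Integrate the tail bound up to $x=t/2$ and apply the Cauchy–Schwarz inequality to the rest. This gives
$$\mathbb E\rho_k\lesssim\frac s{\eta\sqrt L}+\sqrt L\,e^{-t/4}\lesssim\sqrt{\frac{s(d+s)}L}\asymp\sqrt{\psi(s,L)}.\qquad\square$$

## 4 The optimal radius

**Theorem 1** *Let Assumption 1 hold and let $\alpha\le1/10$.*

*(a) For every coupling $\pi$ and every dependence-free region $\mathcal C$, we have $\epsilon_\pi(\mathcal C)^2\gtrsim\psi(a,L)$.*

*(b) With the infimum taken over all dependence-free regions,*
$$\inf_{\mathcal C}\epsilon_{\pi_0}(\mathcal C)^2\ \asymp\ \epsilon_{\pi_0}(\mathcal V_{k^*})^2\ \asymp\ \frac dV+\psi(a,L').$$

*Proof* *1. Part (a).* Write $S=S(L)$ and put $r^2=\psi(a,L)/160\le S$. Let $\delta$ be uniform on the sphere of radius $r$ and independent of $Z$. Put
$$y=q(2L)+4r\sqrt L+r^2\le d+13S,\qquad E=\{\max_\nu\|Z_\nu-\delta\|^2\le y\}.$$
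A union bound gives $P(E)\ge1-2Ve^{-2L}\ge0.98$.

The law of $Z_\nu-\delta$ has density $\Lambda(z)=e^{-r^2/2}\,\mathbb Ee^{-z\cdot\delta}$ with respect to $\Phi_d$. For $\|z\|^2\le y$, (F2) and the Cauchy–Schwarz inequality give
$$\log\Lambda(z)\le\min\Big\{\frac{13r^2S}{2d},\ r\sqrt y\Big\}.$$
If $a\le d$, the first entry is at most $13a/160$. If $a>d$, then $y\le20L$ and $r^2\le a^2/(80L)$, so the second entry is at most $a/2$. Lemma 2 applies with $K=\alpha^{-1/2}$. As $\alpha+1.1\sqrt\alpha<0.45$, part (a) follows.

In the remaining steps, the errors are independent.

*2. The lower bound $d/V$.* Let $\bar Z$ be the average error and put $\delta=2\bar Z$. The map $Z\mapsto(Z_\nu-2\bar Z)_\nu$ is orthogonal, so it preserves $\pi_0$. The event $E=\{d/4\le V\|\bar Z\|^2\le10d\}$ has probability at least $0.4$. Apply Lemma 2 with $K=1$ and $r^2=d/V$.

*3. The lower bound $\psi(a,L')$.* If $L'\ge L/10$, this follows from (a). Otherwise $\log V>9a$ and $V<d^{9/16}$. In particular, $d>10^9$, $V\le d/100$ and $a\le d$. We construct a shift which conceals the longest errors.

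Put $t=AL'$, where $A\ge4$ is an absolute constant chosen below, and let $r^2=ad/(12S(t))$. Then $\sqrt d/t\lesssim r^2\le S(t)$.

Let $W_\nu=\|Z_\nu\|^2$ if this is at most $q(t)$. Otherwise, draw $W_\nu$ independently from $\chi^2_d$ conditioned on $[0,q(t)]$. Overall, $W_\nu$ has this conditional law. The difference $D_\nu=\|Z_\nu\|^2-W_\nu$ is non-zero with probability $e^{-t}$. Also $\mathbb ED_\nu^4\lesssim d^2$, because $\mathbb E(\chi^2_d-d)^4\lesssim d^2$. Hence $\mathbb ED_\nu^2\lesssim de^{-t/2}$. Since $V\le\sqrt d\,e^{t/4}$,
$$\frac{\mathbb E\|D\|^2}{dr^2}\lesssim te^{-t/4},$$
with a constant independent of $A$. Fix $A$ so large that $\|D\|^2\le dr^2$ with probability at least $0.9$. Then $r^2\asymp\psi(a,L')$.

Let $E$ be the event that $\|D\|^2\le dr^2$ and that the matrix $(Z_1,\dots,Z_V)$ has smallest singular value at least $\sqrt d/2$. By (F3), $P(E)\ge0.8$. On $E$, the equations $2Z_\nu\cdot\delta_0=D_\nu$ have a unique solution in the span of the errors, and $\|\delta_0\|\le\|D\|/\sqrt d\le r$. Add a vector with uniformly distributed direction in the orthogonal complement of this span, so as to obtain $\delta$ with $\|\delta\|=r$. Then
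$$\|Z_\nu-\delta\|^2=W_\nu+r^2\qquad\text{on }E.$$

The construction commutes with orthogonal maps, so $P(E,Z_\nu-\delta\in\cdot\,)$ is rotation invariant. It thus suffices to compare the density of $W_\nu+r^2$ with that of $\chi^2_d$. At a point $w+r^2\le d+5S(t)$, their ratio is at most
$$\frac{e^{r^2/2}}{1-e^{-t}}\Big(1-\frac{r^2}{w+r^2}\Big)^{d/2-1}\le\frac{10}9\exp\Big(\frac{r^2}2\cdot\frac{5S(t)+2}{d+5S(t)}\Big)\le\frac{10}9e^{a/4}\le\alpha^{-1/2}.$$
Lemma 2 gives the claim.

*4. The upper bound.* If $L>A_0(d+a)$, use Lemma 4 and $\psi(a,L)\le\psi(a,L')$. Otherwise $d+L\lesssim d+a$. Lemma 3 with $m=\lceil\bar m\rceil\le2k^*$ then gives
$$\mathbb E\rho_{k^*}^2\lesssim d/\bar m+a\beta(L'),\qquad\text{and}\qquad a\beta(L')\lesssim\psi(a,L').$$
If $V\le\sqrt d$, then $d/\bar m=d/V$. If not, the inequality $L'\le ae^{L'-a}$ yields
$$d/\bar m=\sqrt d\,e^{-(L'-a)/2}\le\sqrt{ad/L'}\le a\beta(L').\qquad\square$$

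Three comments are in order.

(i) If independence is known, the ball around the average estimator has squared radius of order $d/V$ at a fixed level. For $V\le\sqrt d$, protection against every dependence therefore costs only a constant factor.

(ii) For fixed $d$ and $\alpha$, the optimal radius tends to zero at the rate $1/\sqrt{\log V}$. By (a), no coupling allows a faster rate, not even one whose errors sum to zero.

(iii) For $T_\nu=\theta+\sigma Z_\nu$, all radii are multiplied by $\sigma$. The upper bounds persist after intersecting with a compact $\Theta$ as in [12], since they control the distance to the true parameter. The lower bounds use only parameters in a bounded cube. They therefore hold for every $\Theta$ with interior points once $\sigma$ is small enough, depending on $\Theta$, $d$, $V$ and $\alpha$.

## 5 The integrated confidence region

### 5.1 Its radius

Remark 1 of [12] leaves the split to the user. For independent Gaussian errors, the equal split has the best possible order.

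**Theorem 2** *Let Assumption 1 hold and let $\alpha\le1/10$. With the infimum taken over all splits,*
$$\inf_{\boldsymbol\alpha}\epsilon_{\pi_0}\big(I(\boldsymbol\alpha)\big)^2\ \asymp\ \epsilon_{\pi_0}(\mathcal V_1)^2\ \asymp\ \frac dV+\psi(a',L).$$

*Proof* *1. The upper bound.* If $L>A_0(d+a)$, use Lemma 4. Otherwise, Lemma 3 with $k=1$ and $m=n$ gives
$$\mathbb E\rho_1^2\lesssim(d+a)/n+a'\beta(L)\lesssim d/V+a'\beta(L)\lesssim d/V+\psi(a',L).$$

*2. Reductions for the lower bound.* Theorem 1 supplies the term $d/V$. For any absolute constant $A\ge1$, it also supplies $\psi(a',L)$ when $\log n\le Aa$. We may therefore assume that $n$ exceeds a large absolute constant and that $a\le\log n$. Then $\psi(a',L)\asymp d\log n/S(L)$.

Let $\theta=0$. Replace $\alpha_\nu$ by $e^{-\tau_\nu}:=\alpha_\nu+\alpha/V$, which can only shrink the region. Now $\sum_\nu e^{-\tau_\nu}\le1/5$ and $\tau_\nu\le L$. Define the slacks $s_\nu=q(\tau_\nu)-\|Z_\nu\|^2$, and write $\beta=\beta(L)$. By Lemma 1, there is an absolute constant $c_1>0$ with
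$$P(s_\nu<c_1\beta x)\le2e^{x-\tau_\nu}\qquad\text{for all }x\ge0;$$
the bound is trivial if $\tau_\nu-x<\log2$. With $\Delta=\frac18c_1\beta\log n$, we obtain
$$\sum_\nu P(s_\nu<j\Delta)\le n^{j/8},\qquad j=1,2,\dots\tag{2}$$
Put $r^2=c_2\,d\log n/S(L)$. For a small absolute constant $c_2$, we have $r^2\le\Delta/2$ and $r^2\le\sqrt{d\log n}$.

*3. Constraints with small slack.* Let $\mathcal T=\{\nu:s_\nu<\Delta\}$ and $\omega_\nu=Z_\nu/\|Z_\nu\|$. Let $G$ be the event that all of the following hold:

- $|\mathcal T|\le n^{1/4}$;
- $\|Z_\nu\|^2\ge d/2$ for all $\nu\in\mathcal T$;
- the Gram matrix of $(\omega_\nu)_{\nu\in\mathcal T}$ has all eigenvalues at least $1/2$.

By (2), the first condition fails with probability at most $n^{-1/8}$. The events $\nu\in\mathcal T$ and $\|Z_\nu\|^2<d/2$ are monotone in $\|Z_\nu\|$ in opposite directions, hence negatively correlated. By Chebyshev's inequality, the second condition thus fails with probability at most $8n^{1/8}/d$. Given the lengths, the expected squared Frobenius distance of the Gram matrix from the identity is at most $|\mathcal T|^2/d$. So the third condition adds at most $4n^{1/2}/d$. As $d\ge n$ is large, $P(G)\ge0.9$.

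On $G$, solve $2Z_\nu\cdot\delta_0=r^2$, $\nu\in\mathcal T$, in the span of these errors. Then
$$\|\delta_0\|^2\le|\mathcal T|r^4/d\le r^2n^{1/4}\sqrt{(\log n)/d}\le r^2 .$$
Add a vector orthogonal to the span to obtain $\delta$ with $\|\delta\|=r$. We choose it as a measurable function of the lengths and of $(\omega_\nu)_{\nu\in\mathcal T}$. By construction, $\|Z_\nu-\delta\|=\|Z_\nu\|$ for all $\nu\in\mathcal T$.

*4. The other constraints.* Condition on all lengths and on $(\omega_\nu)_{\nu\in\mathcal T}$. The remaining directions are still uniform. Suppose that $j\Delta\le s_\nu<(j+1)\Delta$ with $j\ge1$. Then $\delta$ violates constraint $\nu$ only if $-2Z_\nu\cdot\delta>s_\nu/2$. By (F2), this has conditional probability at most
$$\exp\Big(-\frac{dj^2\Delta^2}{32r^2q(L)}\Big)\le n^{-j}.$$
The inequality holds for small $c_2$, because $r^2q(L)/d\lesssim c_2\beta\log n$ and $\beta\ge1$. By (2), the total probability of such violations is at most $\sum_{j\ge1}n^{(j+1)/8-j}\le0.1$.

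The region contains $0$ with probability at least $0.8$. It therefore contains both $0$ and $\delta$ with probability at least $0.6$. □

**Corollary 1** *Under the assumptions of Theorem 2, the ratio $\epsilon_{\pi_0}(\mathcal V_1)/\inf_{\mathcal C}\epsilon_{\pi_0}(\mathcal C)$ is $\lesssim\sqrt{a'/a}$. It has exactly this order if $V\ge d$.*

*Proof* We have $L'\le L$ and $d+a'\le2(d+a)$. If $V\ge d$, then also $L'\ge L/2$ and $\psi(a,L)\ge ad/(d+L)\ge d/(2V)$. □

**Table 1** Order of the squared expected radius under independence, for fixed $\alpha$

| Number of estimators | Optimal region | Integrated region |
|---|---|---|
| $V\le\sqrt d$ | $d/V$ | $d/V+\sqrt{d\log(eV)}$ |
| $\sqrt d\le V\le d$ | $\sqrt{d/\log(eV/\sqrt d)}$ | $\sqrt{d\log(ed)}$ |
| $d\le V\le e^d$ | $\sqrt{d/\log(eV)}$ | $\log(ed)\sqrt{d/\log(eV)}$ |
| $V\ge e^d$ | $d/\log V$ | $d\log(ed)/\log V$ |

### 5.2 Its center

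The term $d/V$ suggests that the intersection averages its inputs. The next result makes this precise for every coupling.

**Proposition 1** *Let Assumption 1 hold, let $T_o$ be the center of $\mathcal V_1$, and let $T_*$ be the convex combination of $T_1,\dots,T_V$ nearest to the true parameter $\theta$. Under every coupling, with probability at least $1-2\alpha$,*
$$\|T_*-\theta\|^2+\|T_o-T_*\|^2\le(\operatorname{rad}\mathcal V_1)^2\le\|T_*-\theta\|^2+6S(L).$$

*Proof* Let $\theta=0$. By (F1), with probability at least $1-2\alpha$, all slacks $q(L)-\|T_\nu\|^2$ lie in $[0,6S(L)]$. The projection inequality $T_\nu\cdot T_*\ge\|T_*\|^2$ gives $\|T_\nu-2T_*\|\le\|T_\nu\|$. Hence $0$, $T_*$ and $2T_*$ belong to $\mathcal V_1$. Averaging the squared distances from $T_o$ to $0$ and to $2T_*$ proves the first inequality.

Every $\delta\in\mathcal V_1$ satisfies $\|\delta\|^2-2T_\nu\cdot\delta\le6S(L)$ for all $\nu$. Averaging with the weights of $T_*$ gives $\|\delta-T_*\|^2\le\|T_*\|^2+6S(L)$, which proves the second. □

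Thus $\|T_o-T_*\|^2\le6S(L)$ on this event. If $L=o(d)$, this is negligible compared with the mean squared error $d$ of a single estimator.

### 5.3 Log-concave p-value functions

We now replace Assumption 1 by a weaker one. It covers Gaussian ellipsoids with arbitrary known covariances, and in particular the two intervals of the Newsvendor example in [12].

**Assumption 2** The set $\Theta\subset\mathbb R^d$ is closed and convex. For all data, each $p_\nu$ is upper semicontinuous and log-concave on $\Theta$. □

**Definition 4** A *merging rule* is a Borel set $\mathcal A\subset[0,1]^V$ with two properties. If $u\in\mathcal A$ and $0\le v\le u$, then $v\in\mathcal A$. Further, $P(U\in\mathcal A)\le\alpha$ for every $U$ with uniform marginals. The rule defines the region $\mathcal C_{\mathcal A}=\{\theta\in\Theta:(p_\nu(\theta))_\nu\notin\mathcal A\}$. □

This includes voting and all p-merging functions in the sense of [16].

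**Theorem 3** *Let $\alpha\le1/10$.*

*(a) For every merging rule $\mathcal A$ and every $d$, there is a random split $\boldsymbol\alpha$, independent of the data, with the following property. In every model satisfying Assumption 2, for every true parameter and every $\gamma\in[2\alpha,1)$,*
$$\operatorname{rad}I(\boldsymbol\alpha)\ \lesssim\ \frac{\log(\min\{d,V\}/\alpha)}{\log(\gamma/\alpha)}\ \operatorname{rad}\mathcal C_{\mathcal A}$$
*with probability at least $1-\gamma$ over the data and the split. For $\gamma=\sqrt\alpha$, the factor has order $a'/a$.*

*(b) For all $d$ and $V$, there are a model satisfying Assumption 2 and a merging rule such that $0<\operatorname{rad}\mathcal C_{\mathcal A}<\infty$ and $\operatorname{rad}I(\boldsymbol\alpha)\ge\frac{a'}{2a}\operatorname{rad}\mathcal C_{\mathcal A}$ for all data and all splits.*

*Proof* *1. Duality.* This step follows [16]. By Kellerer's theorem [8], the supremum of $P(U\in\mathcal A)$ over all $U$ with uniform marginals equals the infimum of $\sum_\nu\int_0^1g_\nu$ over integrable functions with $\sum_\nu g_\nu(u_\nu)\ge\mathbb 1_{\mathcal A}(u)$ everywhere. Choose such functions with total integral at most $1.04\alpha$.

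Adding constants with sum zero makes them non-negative. Replacing $g_\nu(u)$ by $\min\{1,\inf_{v\le u}g_\nu(v)\}$ preserves the constraint, by the first property of $\mathcal A$. Extend $g_\nu$ by $1$ to the left and by $0$ to the right. Let $f_\nu(u)$ be its mean over $[u-0.04\alpha/V,\,u]$. Then $f_\nu\ge g_\nu$ is a continuous survival function on $[0,\infty)$, and $\sum_\nu\int_0^\infty f_\nu\le1.08\alpha$. Define
$$F(\theta,t)=\sum_\nu f_\nu\big(e^tp_\nu(\theta)\big).$$
If $F(\theta,0)<1$, then $\theta\in\mathcal C_{\mathcal A}$.

*2. Change of level.* Let $\theta_0$ be the true parameter, and put $b=\log(5\gamma/(8\alpha))\ge\frac14\log(\gamma/\alpha)$. Since $\mathbb EF(\theta_0,-b)\le1.08\alpha e^b$, we have $F(\theta_0,-b)<0.9$ with probability at least $1-3\gamma/4$. Fix such data. Then $\theta_0\in\mathcal C_{\mathcal A}$.

Let $\kappa>0$, and suppose that $F(\theta,\kappa)\le0.1$. By log-concavity, the point $\theta'=(\kappa\theta_0+b\theta)/(\kappa+b)$ satisfies
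$$p_\nu(\theta')\ge\min\{e^{-b}p_\nu(\theta_0),\ e^\kappa p_\nu(\theta)\}.$$
Hence $F(\theta',0)\le F(\theta_0,-b)+F(\theta,\kappa)<1$, so $\theta'\in\mathcal C_{\mathcal A}$. We conclude that
$$F(\theta,\kappa)\le0.1\quad\Longrightarrow\quad\|\theta-\theta_0\|\le r:=(1+\kappa/b)\operatorname{diam}\mathcal C_{\mathcal A}.\tag{3}$$
We may assume $r<\infty$. It suffices to find $\kappa\lesssim a'$ and a split whose region lies within $2r$ of $\theta_0$, except with probability $\alpha/2\le\gamma/4$.

*3. Case $V\le d$.* Take the equal split and $e^\kappa=11V$. Since $f_\nu(u)\le u^{-1}\int_0^\infty f_\nu$, every $\theta\in I(\boldsymbol\alpha)$ has $F(\theta,\kappa)\le1.08/11$. Now (3) applies.

*4. Case $V>d$.* Put $N=\lceil100d+20\log(4/\alpha)\rceil$ and $e^\kappa=5N/\alpha$. Draw independent variables $B_{\nu j}$, $j\le N$, with survival functions $f_\nu$, and set $\alpha_\nu=e^{-\kappa}\max_jB_{\nu j}$. By Markov's inequality, $\sum_\nu\alpha_\nu>\alpha$ has probability at most $\alpha/4$. On that event, use the equal split instead. Otherwise $I(\boldsymbol\alpha)=\bigcap_jJ_j$, where
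$$J_j=\{\theta\in\Theta:\ e^\kappa p_\nu(\theta)\ge B_{\nu j}\text{ for all }\nu\}.$$
Given the data, the $J_j$ are i.i.d. closed convex sets with $P(\theta\in J_j)\le e^{-F(\theta,\kappa)}$.

We use the support constraint argument of scenario optimization [3]. Let $r'>r$, let $u$ be a unit vector, and put $H=\{\theta:u\cdot(\theta-\theta_0)\ge r'\}$. By (3), each point of $H$ lies in $J_j$ with probability at most $e^{-1/10}$.

Suppose that $H\cap\bigcap_jJ_j$ is non-empty, and let $\theta^*$ be its point nearest to $\theta_0$. Apply Helly's theorem to the sets $J_j$ together with $H\cap\{\theta:\|\theta-\theta_0\|<\|\theta^*-\theta_0\|\}$. It shows that $\theta^*$ is already the nearest point of the intersection of $H$ with some $d$ of the $J_j$. For any fixed $d$ indices, that nearest point is independent of the other $N-d$ sets. Hence $H$ meets $\bigcap_jJ_j$ with probability at most $\binom Nde^{-(N-d)/10}$.

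Let $u$ range over a $1/2$-net with at most $5^d$ points. Since $\binom Nd\le20^de^{N/20}$, the total probability is at most $e^{5d-N/20}\le\alpha/4$. Outside this event, $\bigcap_jJ_j$ lies within $2r'$ of $\theta_0$. Letting $r'\downarrow r$ proves (a).

*5. Part (b).* Let $\Theta=\mathbb R^n\times\{0\}^{d-n}$. For $\nu\le n$, let $T_\nu-\theta_\nu$ be standard Laplace and put $p_\nu(\theta)=e^{-|T_\nu-\theta_\nu|}$. For $\nu>n$, put $p_\nu=1$. Every $I(\boldsymbol\alpha)$ is a box with half-widths $\log(1/\alpha_\nu)$. By the Cauchy–Schwarz and Jensen inequalities, its radius is at least $a'\sqrt n$.

Let $\mathcal A=\{u:\sum_{\nu\le n}\log_+^2(\alpha/u_\nu)\ge2n\}$. This is a merging rule, because $\mathbb E\log_+^2(\alpha/U_\nu)=2\alpha$. Its region is given by $\sum_{\nu\le n}(|T_\nu-\theta_\nu|-a)_+^2<2n$. Its radius is positive and at most $(a+\sqrt2)\sqrt n\le2a\sqrt n$. □

In fixed dimension, a suitably split intersection is therefore within a constant factor of any given merging rule, with high probability and for any number of estimators. The split depends on the rule to be matched.

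## 6 Conclusions

Integrating confidence regions can reduce the radius substantially, although the dependence among the estimators is never modeled. For independent standard Gaussian errors and a fixed level, the optimal region has the order of radius available under known independence for up to about $\sqrt d$ estimators. Beyond that point, further estimators help only logarithmically. The intersection of [12] misses the optimum by a factor governed by $\min\{d,V\}$, and voting removes this factor. These results concern the radius in the mean-risk bound of [12]; we do not claim that this bound is itself tight.

Exact constants and the optimal radius for unequal covariance matrices remain open. Since voting regions need not be convex, it would also be useful to find convex regions which attain the rates of Theorem 1.
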